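# A Moment Proof of Consistency for Functional Variance Processes

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The components of a functional variance process are estimated by smoothing logarithms of squared residuals. We give an elementary proof of the main consistency result for these estimates, Theorem 2 of Müller, Stadtmüller and Yao (2006), and correct it in one degenerate case. The proof compares two moments of the transformed residuals with those of the transformed errors. Uniform convergence then follows from the triangle inequality. We work under the original assumptions, with white noise understood as independent and identically distributed. Unless the signal trajectories are almost surely constant, we obtain all the claimed rates, with a smaller presmoothing term. For constant signals consistency still holds, and so do the rates if the noise density is Hölder continuous at zero and lies in $L^r$ for some $r>1$. An example shows that, for constant signals without a further condition, the claimed rate for the mean is false.

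KEY WORDS: Eigenfunction, Functional Data Analysis, Local Linear Smoothing, Log Squared Residual, Uniform Convergence.

## 1. INTRODUCTION

Variances in nonparametric regression are usually estimated from residuals, and the price of first estimating the mean is a classical question (Hall and Carroll 1989). Müller, Stadtmüller and Yao (2006), henceforth MSY, meet this question for functional data in which each subject has its own random log-variance trajectory. Their main result, Theorem 2, gives rates for the estimated mean, covariance and white noise variance of this process, and consistency of its estimated eigenvalues and eigenfunctions.

Their proof has three stages. The presmoothing error is bounded uniformly, following Schuster and Yakowitz (1979). Estimates based on the unobserved errors are analyzed through Yao and Lee (2006), under Fourier and resolvent conditions. The two are then joined by equation (33) of MSY, which asserts that log squared residuals are uniformly close to log squared errors. This assertion overlooks the singularity of the logarithm, and it fails for Gaussian noise (Section 5.1).

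The closest later work is Chou and Chiou (2026), who address the singularity in a study of functional regression. They separate each observation from its own fitted value and integrate over its noise, which yields second and fourth moment bounds at the pointwise presmoothing rate (their Proposition 1). We use the same separation. Their condition (R1) requires the density of the log squared noise to be $O(e^{(2+c)w})$ as $w\to-\infty$, for some $c>0$. This is not among the assumptions of MSY, and it excludes Gaussian noise.

Our proof rests on two observations. First, residuals of different subjects are independent, so the transformed residuals can be treated directly as the data. They need only have bounded fourth moments and nearly correct first and second moments. Second, the rates in the theorem follow on bounding every smoothing weight by the largest one. The proof therefore needs no uniform bound for the presmoother, no estimates based on unobserved errors, no Fourier inversion or chaining, and no resolvents.

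The remaining ingredients are standard, and we include their short proofs. Bounds on local polynomial weights can be found in Tsybakov (2009, Section 1.6). Berger, Hermann and Holzmann (2023) and Berger and Holzmann (2024) use such bounds to obtain sharper rates when the data are observed directly rather than formed from residuals. The passage from covariances to eigenfunctions follows Bosq (2000, Lemma 4.3), Li and Hsing (2010) and Holzmann and Wilk (2026, Proposition 1).

Sections 2 and 3 describe the model and the estimates. Section 4 states the results, Section 5 gives two counterexamples, and Section 6 contains closing remarks. The smoothers are specified in Appendix A.1, the assumptions in Appendix A.2, and the proofs are in Appendix A.3.

## 2. DECOMPOSING THE NOISE

Rescale the time domain to $\mathcal T=[0,1]$ and put $L(u)=\log u^2$. The observations are

$$X_{ij}=S_i(t_j)+\sigma_i(t_j)\epsilon_{ij},\qquad \sigma_i=\exp(V_i/2),\qquad 1\le i\le n,\ 1\le j\le m. \tag{1}$$

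The pairs $(S_i,V_i)$ are independent copies of a pair $(S,V)$ of smooth processes, the signal and the functional variance process. The $\epsilon_{ij}$ are independent copies of a variable $\epsilon$ with $E\epsilon=0$, and they are independent of these pairs. The white noise $W_{ij}=L(\epsilon_{ij})$ has mean zero and variance $\sigma_W^2$. The transformed errors are

$$Z_{ij}=L\{\sigma_i(t_j)\epsilon_{ij}\}=V_i(t_j)+W_{ij}.$$

Model (1) spells out the conditional independence and centering that MSY use in proving their Theorem 1. We read their white noise as identically distributed. We do not require $\epsilon$ to be symmetric.

Let $\mu_V$ and $G_V$ be the mean and covariance functions of $V$. The integral operator $\boldsymbol G_V$ with kernel $G_V$ has eigenvalues $\rho_1\ge\rho_2\ge\dots\ge0$ and orthonormal eigenfunctions $\psi_k$. We have

$$EZ_{ij}=\mu_V(t_j),\qquad H_{jk}:=\operatorname{cov}(Z_{ij},Z_{ik})=G_V(t_j,t_k)+\sigma_W^2 1_{\{j=k\}}. \tag{2}$$

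We call the signal *flat* if $S$ is almost surely a constant function.

## 3. ESTIMATION FROM RESIDUALS

The estimates are those of MSY. A local linear fit to the data of subject $i$, with bandwidth $b_{S,i}$ of order $b_S$, gives $\hat S_i$. Put $\hat R_{ij}=X_{ij}-\hat S_i(t_j)$ and $\hat Z_{ij}=L(\hat R_{ij})$. Smoothing the pooled $\hat Z_{ij}$ and their centered products gives $\hat\mu_V$, $\hat G_V$ and $\hat\sigma_W^2$, and the eigenpairs of $\hat G_V$ give $\hat\rho_k$ and $\hat\psi_k$; see Appendix A.1.

Fix $i,j$ and write $\hat S_i(t_j)=\sum_l w_lX_{il}$. Then $\hat R_{ij}=(1-w_j)\sigma_i(t_j)(\epsilon_{ij}-D_{ij})$, where

$$D_{ij}=\frac{\sum_l w_lS_i(t_l)-S_i(t_j)+\sum_{l\ne j}w_l\sigma_i(t_l)\epsilon_{il}}{(1-w_j)\sigma_i(t_j)}. \tag{3}$$

Consequently

$$\hat Z_{ij}=L(1-w_j)+V_i(t_j)+L(\epsilon_{ij}-D_{ij}). \tag{4}$$

Apart from a small constant, presmoothing thus shifts $\epsilon_{ij}$ by an amount that is independent of $\epsilon_{ij}$.

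## 4. ASYMPTOTIC RESULTS

Conditions (A1)–(A4), (B1) and (B2) in Appendix A.2 are all taken from MSY. Their conditions (A5)–(A8) are not needed. The property of the noise that drives the proof is the following.

**(D)** The variable $\epsilon$ has a density $p\in L^r(\mathbb R)$ for some $r>1$, and there are $a,\alpha,C>0$ such that $|p(u)-p(0)|\le C|u|^\alpha$ for $|u|\le a$.

Gaussian, Laplace and uniform noise satisfy (D). So does symmetric noise obeying (R1) of Chou and Chiou (2026), whose density is bounded and is $O(|u|^3)$ at zero. Write $\|\cdot\|_\infty$ for the supremum norm and set

$$\delta_m=b_S^2+\frac1{\sqrt{mb_S}}.$$

**Theorem 1.** *In model (1), under (A1)–(A4), (B2) and (D),*

$$\begin{aligned}
E\|\hat\mu_V-\mu_V\|_\infty&=O\Big(\delta_m+\frac1{\sqrt n\,b_V}\Big),\\
E\|\hat G_V-G_V\|_\infty&=O\Big(\delta_m+\frac1{\sqrt n\,h_V^2}\Big),\\
E|\hat\sigma_W^2-\sigma_W^2|&=O\Big(\delta_m+\frac1{\sqrt n\,h_V^2}+\frac1{\sqrt n\,b_{Q_V}}\Big).
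\end{aligned} \tag{5}$$

*For each fixed $k$ with $\rho_k$ simple, and a suitable sign of $\hat\psi_k$,*

$$|\hat\rho_k-\rho_k|+\|\hat\psi_k-\psi_k\|_\infty=O_p\Big(\delta_m+\frac1{\sqrt n\,h_V^2}\Big). \tag{6}$$

These bounds imply every conclusion of Theorem 2 of MSY, where the rates are stated in probability and with the larger term $b_S^2+1/(\sqrt m\,b_S)$ in place of $\delta_m$. The next result shows that, except for flat signals, (D) is already a consequence of their assumptions.

**Theorem 2.** *In model (1), assume (A1)–(A4), (B1) and (B2).*

*(a) If the signal is not flat, then (D) holds, and hence so do (5) and (6).*

*(b) If the signal is flat, all the estimation errors appearing in (5) and (6) tend to zero in probability.*

Thus the consistency statement (16) of MSY always holds, and their rate statement (15) holds whenever the signal is not flat or (D) is satisfied. In the remaining case their (15) can fail, as Section 5.2 shows.

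## 5. TWO COUNTEREXAMPLES

These examples use Lemmas 1 and 2 of Appendix A.3. They play no part in the proofs of the theorems.

### 5.1 Gaussian Noise

Let $\epsilon$ be Gaussian, and fix $i$ and $A>2$. Given $(S_i,V_i)$, the shift $D_{ij}$ is Gaussian and independent of $\epsilon_{ij}$, with variance at least $c\sum_{l\ne j}w_l^2\ge c'/m$. The probability that some $j$ has both $|\epsilon_{ij}|\le A/m$ and $|D_{ij}|\le A^2/m$ is therefore $O(m^{-1/2})$.

For large $m$, some $j$ has $|\epsilon_{ij}|\le A/m$ with probability at least $1-e^{-cA}$. Outside the exceptional event, (4) gives $\hat Z_{ij}-Z_{ij}\ge2\log(A-1)-o(1)$ for this $j$. As $A$ is arbitrary, $\max_j|\hat Z_{ij}-Z_{ij}|\to\infty$ in probability. Equation (33) of MSY asserts that its expectation tends to zero.

### 5.2 A Flat Signal

Let $S\equiv0$, and let $V$ be the constant function $1$ or $-1$ with equal probabilities. Let $\epsilon$ be symmetric with

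$$P(|\epsilon|\le x)=x^{1/8}/e,\qquad 0\le x\le e^8.$$

Then $EW=0$, all moments of $\epsilon$ and $W$ are finite, and $p\in L^r$ for $1\le r<8/7$. Take an equispaced grid, $m=n$, $b_{S,i}=b_S=b_V=b_{Q_V}=n^{-1/6}$ and $h_V=n^{-1/8}$.

No density depends on time, so all assumptions of Theorem 2 hold. Since $G_V\equiv1$, conditions (A5)–(A8) of MSY also hold, with the cosine basis and a slowly growing number of components. (The resolvents in those conditions must be measured in operator norm, since their Hilbert–Schmidt norm is infinite in every model.) The rate claimed for $\hat\mu_V$ is $n^{-1/3}$.

For any $y$,

$$EL(\epsilon-y)=2\int_0^\infty\{P(|\epsilon|\le x)-P(|\epsilon-y|\le x)\}\frac{dx}x\ge c\min(|y|,1)^{1/8}.$$

Indeed, the integrand is nonnegative because $p$ is symmetric and unimodal, and for $x\le\min(|y|,1)/2$ we have $P(|\epsilon-y|\le x)\le P(x\le\epsilon\le3x)\le x^{1/8}/(2e)$.

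By (3), $D_{ij}$ is a linear combination of the $\epsilon_{il}$ whose coefficients sum to one. One coefficient is at least $1/m$, so symmetry gives $P(D_{ij}\ge1/m)\ge P(\epsilon\ge1)/2$. By (4), for large $n$ and all $j$,

$$E\hat Z_{ij}\ge cm^{-1/8}-C/(mb_S)\ge c'n^{-1/8}.$$

At $t=1/2$ the local linear weights are nonnegative, by symmetry of the grid, so $E\hat\mu_V(1/2)\ge c'n^{-1/8}$. By (4), (9) and (10), the $\hat Z_{ij}$ have bounded variances, so $\operatorname{var}\hat\mu_V(1/2)=O(1/n)$. Since $\mu_V=0$, the error at $1/2$ exceeds $c'n^{-1/8}/2$ with probability tending to one. This contradicts the claimed rate.

## 6. DISCUSSION AND CONCLUSIONS

The first example explains why moments are the right objects to compare. Individual transformed residuals can be far from the transformed errors, while their first two moments differ by only $O(\delta_m)$.

The proof of Theorem 1 is unchanged if the $\epsilon_{ij}$ have different laws, provided they are centered, (2) holds, and (D) holds with uniform constants and bounded $L^r$ norms. Theorem 2 does use the common law. We do not treat data-driven bandwidths, or the recovery of individual trajectories from a growing number of components (Theorem 3 of MSY).

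## Appendix

### A.1 Estimation Procedures

All smoothers are kernel-weighted least squares fits, and the estimate is the fitted intercept. Since the grid is common to all subjects, fitting pooled data is the same as fitting averages over subjects.

The estimate $\hat\mu_V$ is the local linear fit to $n^{-1}\sum_i\hat Z_{ij}$, with kernel $\kappa_1$ and bandwidth $b_V$. The presmoother also uses $\kappa_1$. Put

$$\bar G_{jk}=\frac1n\sum_i\{\hat Z_{ij}-\hat\mu_V(t_j)\}\{\hat Z_{ik}-\hat\mu_V(t_k)\}.$$

The estimate $\hat G_V$ is the local linear fit to the $\bar G_{jk}$, $j\ne k$, with kernel $\kappa_2$ and bandwidth $h_V$. Its positive eigenvalues in decreasing order, padded with zeros, are the $\hat\rho_k$, with normalized eigenfunctions $\hat\psi_k$. If necessary, $\hat G_V$ is first symmetrized, which does not increase its uniform error.

The *diagonal fit* $\hat G_V^*(t)$ uses the same data and bandwidth at the point $(t,t)$. Its regressors are $1$, $u+v$ and $(u-v)^2$ in local coordinates $(u,v)$; compare Yao, Müller and Wang (2005). It makes no difference below whether $u-v$ is also included, or whether the kernel is rotated by 45 degrees. Finally, $\hat Q_V$ is the local linear fit to the $\bar G_{jj}$, with kernel $\kappa_1$ and bandwidth $b_{Q_V}$, and

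$$\hat\sigma_W^2=2\int_{1/4}^{3/4}\{\hat Q_V(t)-\hat G_V^*(t)\}_+\,dt.$$

### A.2 Assumptions and Notation

Limits are taken as $n\to\infty$ with $m=m(n)\to\infty$, and bounds are asserted for large $n$. Positive constants $c,c',C$ may change from line to line and do not depend on $n$ or on subject and grid indices.

**(A1)** The paths of $S$ and $V$, and the functions $\mu_V$ and $G_V$, are twice continuously differentiable. A nonrandom constant bounds $|S|$, $|S'|$, $|S''|$ and $|V|$.

**(A2)** The bandwidths are nonrandom and tend to zero. They satisfy:

- $c\le b_{S,i}/b_S\le C$ and $mb_S^2\to\infty$;
- $nb^4\to\infty$, $nb^6=O(1)$ and $\sqrt n\,b=O(m)$, for $b=b_V$ and $b=b_{Q_V}$;
- $nh_V^6\to\infty$, $nh_V^8=O(1)$ and $\sqrt n\,h_V=O(m)$.

**(A3)** The grid $0=t_1<\dots<t_m=1$ has spacings between $c/m$ and $C/m$. The smooth positive design density of MSY guarantees this.

**(A4)** $EX_{ij}^4\le C$ and $EZ_{ij}^4\le C$. With (A1), this gives $E\epsilon^4<\infty$ and $EW^4<\infty$.

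**(B1)** For $j\ne k$, the pairs $(X_{ij},X_{ik})$ and $(Z_{ij},Z_{ik})$ have densities $g_2(\cdot,\cdot;t_j,t_k)$ and $f_2(\cdot,\cdot;t_j,t_k)$. These belong to fixed families of densities that are twice continuously differentiable in $(s,t)\in\mathcal T^2$, with second derivatives uniformly continuous on $\mathbb R^2\times\mathcal T^2$. The corresponding condition of MSY on marginal densities is not needed.

**(B2)** The kernels are compactly supported probability densities, even in each argument and continuous. Continuity is all that we retain from the integrability of their Fourier transforms assumed in MSY.

By (A2), $mb\to\infty$ for every bandwidth $b$. For $b_V$, $b_{Q_V}$ and $h_V$ this follows from $mb\ge c\sqrt n\,b^2$.

### A.3 Proofs

Consider any of the smoothers above, with bandwidth $b$, dimension $d\in\{1,2\}$ and design points $x_\nu$. The evaluation point $x$ ranges over $\mathcal T^d$, or over $\{(t,t):1/4\le t\le3/4\}$ for the diagonal fit.

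**Lemma 1.** *Under (A2), (A3) and (B2), the fit to responses $y_\nu$ is $\sum_\nu w_\nu(x)y_\nu$, with nonrandom weights that sum to one. Uniformly in $x$,*

$$|w_\nu(x)|\le \frac C{(mb)^{d}},\qquad \sum_\nu|w_\nu(x)|\le C,\qquad \Big|\sum_\nu w_\nu(x)F(x_\nu)-F(x)\Big|\le Cb^2\|\nabla^2F\|_\infty. \tag{7}$$

*Here $F$ is any twice continuously differentiable function, assumed symmetric for the diagonal fit.*

*Proof of Lemma 1.* Let $u_\nu=(x_\nu-x)/b$, let $\kappa$ be the kernel, and let $U(u)$ be the vector of regressors, so that $U(0)=(1,0,\dots,0)^T$. The normal equations give

$$w_\nu(x)=\frac{\kappa(u_\nu)}{(mb)^d}\,U(0)^T\Gamma^{-1}U(u_\nu),\qquad \Gamma=\frac1{(mb)^d}\sum_\nu\kappa(u_\nu)U(u_\nu)U(u_\nu)^T.$$

In each orthant choose a cube $K$ on which $\kappa\ge c$. For the diagonal fit, a single such cube anywhere will do. For small $b$ and every $x$, one of the sets $x+bK$ lies in $\mathcal T^d$. In that cube the $u_\nu$ form a grid with spacings of exact order $1/(mb)$, from which $O(mb)$ diagonal points are missing if $d=2$. Comparison with Riemann sums gives

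$$z^T\Gamma z\ge c\int_K(z^TU)^2-o(1)\ge c'$$

uniformly in $x$ and unit vectors $z$. This proves the first bound. The second follows because only $O((mb)^d)$ weights are nonzero.

Least squares reproduces the span of the regressors. This span contains the constants and the first-order Taylor polynomial of $F$ at $x$; for the diagonal fit, note that the two partial derivatives of a symmetric $F$ agree at $(t,t)$. Taylor's theorem gives the third bound. ∎

Two consequences are immediate. First, for a fixed such $F$, if $|y_\nu-F(x_\nu)|\le\eta+\xi_\nu$ with $\eta,\xi_\nu\ge0$, then the triangle inequality gives

$$\sup_x\Big|\sum_\nu w_\nu(x)y_\nu-F(x)\Big|\le C\Big(b^2+\eta+\frac1{(mb)^d}\sum_\nu\xi_\nu\Big). \tag{8}$$

Second, the presmoothing weights satisfy $\sum_lw_l^2\le C/(mb_S)$. Conditioning on $(S_i,V_i)$ in (3), and using (A1) and (A4), we obtain

$$|L(1-w_j)|\le\frac C{mb_S},\qquad ED_{ij}^2\le C\Big(b_S^4+\frac1{mb_S}\Big)\le C\delta_m^2. \tag{9}$$

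For flat signals the term $b_S^4$ is absent.

**Lemma 2.** *Suppose $E|\epsilon|<\infty$. If $\epsilon$ has a density in $L^r$ for some $r>1$, then for all real $y$,*

$$EL(\epsilon-y)^4\le C(1+|y|). \tag{10}$$

*Under (D), the function $\Lambda_y(u)=L(u-y)-L(u)=L(1-y/u)$ also satisfies*

$$|E\Lambda_y(\epsilon)|+|E\{L(\epsilon)\Lambda_y(\epsilon)\}|+E\Lambda_y(\epsilon)^2\le C|y|. \tag{11}$$

*Proof of Lemma 2.* On $\{|\epsilon-y|\le1\}$ apply Hölder's inequality, noting that every power of $|L|$ is integrable on $[-1,1]$. Elsewhere use $L(u)^4\le C|u|$ for $|u|\ge1$. This proves (10), which implies (11) for $|y|>a/2$.

Let $0<|y|\le a/2$ and $I=[-a,a]$. Outside $I$ we have $|\Lambda_y|\le C|y|$, so only the integrals over $I$ remain. The function $L(1-1/v)$ has only logarithmic singularities and is $O(1/|v|)$ at infinity. Substituting $u=yv$ therefore gives

$$\int_{\mathbb R}\Lambda_y^2\,du=C|y|,\qquad \int_I|\Lambda_y|\,|u|^{\alpha/2}du=|y|^{1+\alpha/2}\int_{|v|\le a/|y|}|L(1-1/v)|\,|v|^{\alpha/2}dv\le C|y|.$$

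The first relation bounds $E\Lambda_y(\epsilon)^2$, since $p$ is bounded on $I$. The second lets us replace $p$ by $p(0)$ on $I$ in the other two expectations, at a cost of $O(|y|)$, since $(1+|L(u)|)\,|p(u)-p(0)|\le C|u|^{\alpha/2}$ there. Finally,

$$\int_I\Lambda_y=\int_{I-y}L-\int_IL,\qquad \int_I(2L\Lambda_y+\Lambda_y^2)=\int_{I-y}L^2-\int_IL^2.$$

Both differences are $O(|y|)$, because $I-y$ and $I$ differ by two intervals of length $|y|$ on which $L$ is uniformly bounded. ∎

**Lemma 3.** *Under the assumptions of Theorem 1, the variables $\hat Y_{ij}=\hat Z_{ij}-\mu_V(t_j)$ satisfy, for all $i,j,k$,*

$$|E\hat Y_{ij}|\le C\delta_m,\qquad |E\hat Y_{ij}\hat Y_{ik}-H_{jk}|\le C\delta_m,\qquad E\hat Y_{ij}^4\le C. \tag{12}$$

*Proof of Lemma 3.* Drop the index $i$. Put $Y_j=V(t_j)-\mu_V(t_j)+L(\epsilon_j)$ and

$$\Delta_j=\hat Y_j-Y_j=L(1-w_j)+\Lambda_{D_j}(\epsilon_j).$$

Condition on $S$, $V$ and all $\epsilon_l$ with $l\ne j$. This fixes $D_j$, every $Y_k$ with $k\ne j$, and the bounded variable $Y_j-L(\epsilon_j)$. The last bound in (12) follows from (4), (9) and (10). By (9), (11) and the Cauchy–Schwarz inequality, for all $k$, including $k=j$,

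$$|E\Delta_j|+|E\Delta_jY_k|+E\Delta_j^2\le\frac C{mb_S}+CE\{|D_j|(1+|Y_k|)\}\le C\delta_m.$$

Now use (2), the identity $\hat Y_j\hat Y_k-Y_jY_k=\Delta_jY_k+\Delta_kY_j+\Delta_j\Delta_k$, and $2|\Delta_j\Delta_k|\le\Delta_j^2+\Delta_k^2$. ∎

*Proof of Theorem 1.* Let $\bar Y_j$ and $\bar Y_{jk}$ be the averages over $i$ of $\hat Y_{ij}$ and $\hat Y_{ij}\hat Y_{ik}$. Let $\xi_j$ and $\xi_{jk}$ be their absolute deviations from their expectations. Subjects are independent, so (12) gives

$$|\bar Y_j|\le C\delta_m+\xi_j,\qquad |\bar Y_{jk}-H_{jk}|\le C\delta_m+\xi_{jk},\qquad E\xi_j^2+E\xi_{jk}^2\le C/n.$$

By (8),

$$\|\hat\mu_V-\mu_V\|_\infty\le C(\delta_m+\xi),\qquad \xi=b_V^2+\frac1{mb_V}\sum_j\xi_j.$$

Since $nb_V^6=O(1)$, we have $E\xi^2\le C/(nb_V^2)$. This proves the first line of (5).

With $e_j=\hat\mu_V(t_j)-\mu_V(t_j)$, we have $\bar G_{jk}=\bar Y_{jk}-e_j\bar Y_k-e_k\bar Y_j+e_je_k$. Hence

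$$|\bar G_{jk}-H_{jk}|\le C\delta_m+\xi'_{jk},\qquad \xi'_{jk}=\xi_{jk}+C(\xi^2+\xi_j^2+\xi_k^2).$$

Here $E\xi'_{jk}\le C/\sqrt n$, because $nb_V^4\to\infty$. By (8), each fit to these responses has expected uniform error

$$O\Big(b^2+\delta_m+\frac1{\sqrt n\,b^d}\Big),$$

and by (A2) the last term absorbs the first. For $\hat G_V$ and $\hat G_V^*$ we have $d=2$, $b=h_V$ and target $G_V$. For $\hat Q_V$ we have $d=1$, $b=b_{Q_V}$ and target $G_V(t,t)+\sigma_W^2$. Since $|z_+-\sigma_W^2|\le|z-\sigma_W^2|$, the other two lines of (5) follow.

For (6), put $\omega=\|\hat G_V-G_V\|_\infty$ and $\gamma=\min_{l\ne k}|\rho_l-\rho_k|$, so that $0<\gamma\le\rho_k$. We use Weyl's inequality: the $k$th largest positive eigenvalues of two compact self-adjoint operators, taken as zero if absent, differ by at most the operator norm of their difference (Birman and Solomjak 1987, Section 9.2). It gives $|\hat\rho_k-\rho_k|\le\omega$.

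Work on the event $\omega\le\rho_k/2$, whose probability tends to one. There

$$\|(\boldsymbol G_V-\rho_k)\hat\psi_k\|_2\le\|(\boldsymbol G_V-\hat{\boldsymbol G}_V)\hat\psi_k\|_2+|\hat\rho_k-\rho_k|\le2\omega.$$

So the component of $\hat\psi_k$ orthogonal to $\psi_k$ has norm at most $2\omega/\gamma$. Choosing the sign with $\langle\hat\psi_k,\psi_k\rangle\ge0$ gives $\|\hat\psi_k-\psi_k\|_2\le2\sqrt2\,\omega/\gamma$. Finally,

$$\hat\rho_k(\hat\psi_k-\psi_k)=(\hat{\boldsymbol G}_V-\boldsymbol G_V)\hat\psi_k+\boldsymbol G_V(\hat\psi_k-\psi_k)+(\rho_k-\hat\rho_k)\psi_k.$$

By the Cauchy–Schwarz inequality, each term on the right has supremum norm at most $C_k\omega$. As $\hat\rho_k\ge\rho_k/2$, this proves (6). ∎

*Proof of Theorem 2.* Let $\sigma=\exp(V/2)$, let $\pi$ be the law of $\epsilon$, and let $\epsilon'$ be an independent copy of $\epsilon$, with $W'=L(\epsilon')$. Pairs of distinct design points become dense in $\mathcal T^2$. By continuity of the paths and Scheffé's lemma, $g_2(\cdot,\cdot;s,t)$ and $f_2(\cdot,\cdot;s,t)$ are therefore the densities of

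$$\big(S(s)+\sigma(s)\epsilon,\ S(t)+\sigma(t)\epsilon'\big)\quad\text{and}\quad\big(V(s)+W,\ V(t)+W'\big)$$

for all $s,t$. Taking $s=t$ shows that $W-W'$ has a density. In particular, $\pi$ has no atoms.

(a) We use the classical link between the mixed derivative of a second moment kernel and mean square differentiability (Loève 1978). Fix $t$ with $P(S'(t)\ne0)>0$. Let $\lambda$ be the image of the finite signed measure $\{S'(t)+\sigma'(t)u\}\pi(du)$ under $u\mapsto S(t)+\sigma(t)u$. Let $\varphi_l$ be a smooth probability density supported in $[-1/l,1/l]$, and put $\lambda_l=\varphi_l*\lambda$. For fixed $x$, the process

$$F(s)=\int\varphi_l\{x-S(s)-\sigma(s)u\}\,\pi(du)$$

satisfies $F'(t)=-\lambda_l'(x)$ and

$$EF(s)F(s')=\iint\varphi_l(x-y)\varphi_l(x-y')\,g_2(y,y';s,s')\,dy\,dy'.$$

Thus $E\{F(s)-F(t)\}^2$ is an average of mixed second differences of $g_2$. The mixed derivative of $g_2$ is uniformly continuous, so it grows at most linearly in $(y,y')$. Hence $E\{F(s)-F(t)\}^2\le C(1+|x|)(s-t)^2$, with $C$ independent of $l$ and $x$. Fatou's lemma gives $E\lambda_l'(x)^2\le C(1+|x|)$, and then

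$$\liminf_l\int\lambda_l'(x)^2(1+|x|)^{-3}dx<\infty\quad\text{almost surely.}$$

Fix an outcome for which this holds and $S'(t)\ne0$. Along a subsequence, the Cauchy–Schwarz inequality yields

$$|\lambda_l(x)-\lambda_l(y)|\le C|x-y|^{1/2}(1+|x|+|y|)^{3/2}. \tag{13}$$

The $\lambda_l$ are also bounded in $L^1$. By the Arzelà–Ascoli theorem, $\lambda$ has a density satisfying (13). Undoing the affine map gives $(A+Bu)\pi(du)=q(u)\,du$, where $A=S'(t)\ne0$, $B=\sigma'(t)$, and $q$ satisfies (13).

As $\pi$ has no atoms, it has the density $p(u)=q(u)/(A+Bu)$, which is Hölder continuous of order $1/2$ near zero. If $B\ne0$, integrability of $p$ forces $q$ to vanish at $u_0=-A/B$, so $p(u)\le C|u-u_0|^{-1/2}$ near $u_0$. Away from $u_0$, or everywhere if $B=0$, we have $p(u)\le C(1+|u|)^2$, and hence $p(u)^{3/2}\le C(1+|u|)p(u)$. Thus $p\in L^{3/2}$, and (D) holds.

(b) We first show that

$$P\Big(\min_{i,j}|\hat R_{ij}|\le m^{-20}\Big)\to0. \tag{14}$$

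Partition $\mathbb R$ into cells of length $m^{-18}$. Let $N$ be the union of those cells that contain $W$ with probability exceeding $m^{-6}$. There are at most $m^6$ of them, so the difference set $N-N$ has Lebesgue measure at most $2m^{-6}$. Since $W-W'$ has a density,

$$P(W\in N)^2\le P(W-W'\in N-N)\to0.$$

For a large fixed $A$, the independent events $E_l=\{W_{il}\notin N,\ W_{il}\ge-A\}$ thus have probability at least $1/2$. The function $L$ is Lipschitz on $\{L\ge-A\}$. Hence, for any interval $J$ of length $m^{-18}$, the event $E_l\cap\{\epsilon_{il}\in J\}$ confines $W_{il}$ to a bounded number of cells outside $N$, and has probability at most $Cm^{-6}$.

Fix $i,j$. The presmoothing weights sum to one and are $O(1/(mb_S))$, so at least $cmb_S\ge c\sqrt m$ indices $l\ne j$ have $|w_l|\ge1/(2m)$. For each such $l$, given all other variables, the inequality $|\hat R_{ij}|\le m^{-20}$ confines $\epsilon_{il}$ to an interval of length $Cm^{-19}$. Distinguishing whether any of the corresponding $E_l$ occurs, we get

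$$P(|\hat R_{ij}|\le m^{-20})\le2^{-c\sqrt m}+Cm^{-5}.$$

By (A2), $m\ge c\sqrt n\,h_V\ge cn^{1/3}$. There are therefore $O(m^4)$ residuals, and (14) follows.

By (14), with probability tending to one the estimates are unchanged if each $\hat Z_{ij}$ is replaced by $\check Z_{ij}=\max(\hat Z_{ij},-40\log m)$. For flat signals, (9) gives $ED_{ij}^2\le Cm^{-1/2}$. Together with $EW^4<\infty$, this shows that

$$\Omega_{ij}=\{|D_{ij}|\le m^{-1/8},\ |\epsilon_{ij}|\ge m^{-1/16}\}$$

has probability at least $1-C(\log m)^{-4}$.

On $\Omega_{ij}$, (4) gives $|\check Z_{ij}-Z_{ij}|\le Cm^{-1/16}$. Off $\Omega_{ij}$, the negative part of $\check Z_{ij}$ is at most $40\log m$. Its positive part has bounded fourth moment because $E\hat R_{ij}^2\le C$. Therefore $E\check Z_{ij}^4\le C$, and the Cauchy–Schwarz inequality gives $E(\check Z_{ij}-Z_{ij})^2\to0$, uniformly in $i,j$.

Thus (12) holds for $\check Z_{ij}-\mu_V(t_j)$, with a null sequence in place of $\delta_m$. The proof of Theorem 1 uses the transformed residuals only through (12) and their independence across subjects, so it gives the stated consistency. ∎
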